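\documentclass[letterpaper,10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{deff}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cz}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{\LARGE\bf Control Allocation with Null-Space Probing:\\ the exact number of isolable faults in left invertible systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many simultaneous time-varying actuator faults can be isolated in an overactuated linear system without changing the commanded control effect. We assume a left invertible plant, a known initial state, noise-free measurements and a smooth command in general position. One observer and an arbitrarily small random null-space signal then reconstruct, with probability one, the effectiveness of all the actuators, for any bounded fault profile independent of that signal. Deterministic and smoother signals obey sharp limits, which we compute for every pair of smoothness classes of probing signals and faults. The results are applied to a marine vessel.
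\end{abstract}

\section{Introduction}
A control allocator distributes a commanded effect with $k$ components among $m>k$ actuators \cite{JF}. The spare actuators allow the system to survive faults, provided that one can tell which devices have failed. Redundancy makes this harder, because the faults of $m$ devices reach the plant through only $k$ channels.

Cristofaro and Johansen \cite[Theorem 3.1]{CJ} addressed the problem with a bank of $\binom{m}{k_0}$ unknown input observers, where $k_0\le k$ is the uniform sub-rank of the allocation matrix. Under rank and stability conditions, their theorem gives isolation of up to $k_0-1$ simultaneous faults. Related designs are found in \cite{CJ2,CPJ}, and Cao, Zhang and He \cite{CZH} increase the number of isolable faults by actively changing the allocation. Effectiveness coefficients can also be estimated by adaptive methods \cite{CG} or by regression \cite{vdP}; the error bounds of \cite{vdP} tend to zero for constant faults, but depend on the variation of the fault otherwise. For arbitrary fault signals, the literature on attack identification finds a barrier at half the size of the smallest undetectable set of inputs \cite{PDB,ST,PMV}, which here means $\lfloor k_0/2\rfloor$ faults.

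Our purpose is to find the best possible number. We add to the input a probing signal in the null space of the allocation matrix, so that a healthy plant is unaffected. Let $\alpha$ be the H\"older--Zygmund exponent of this signal and $\beta$ that of the faults, with exponent $0$ standing for bounded measurable functions. Suppose that the plant is left invertible, the initial state is known, the measurements are exact, the command is a prescribed smooth signal in general position, and the faults do not depend on the random choices of the allocator. Then the maximum number of isolable faults is
\begin{center}
\begin{tabular}{|l|l|l|}\hline
deterministic probing & $m$ if $\alpha<\beta$ & $\lfloor k_0/2\rfloor$ if $\alpha\ge\beta$\\ \hline
random probing & $m$ if $\alpha\le\beta+1/2$ & $k_0-1$ if $\alpha>\beta+1/2$\\ \hline
\end{tabular}
\end{center}
Each entry is attained with one observer and an arbitrarily small probing signal. None can be exceeded by any decision rule, even if the probing signal is large and is adapted to the measurements with a positive latency. In particular, the number $k_0-1$ of \cite{CJ} is raised to $m$ without any regularity of the faults, and it is identified as the exact limit of smooth random probing.

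Several ingredients have a history. The active use of allocation for diagnosis appears already in \cite{CJ}. Correlation with a random input is used for regression under arbitrary noise \cite{Gr} and for dynamic watermarking \cite{SK}. Randomization also serves to identify attacked sensors \cite{WS} and finitely many constant coefficients \cite{BHOT}. The value $\lfloor k_0/2\rfloor$ comes from the splitting argument of \cite{PDB,ST}. Our upper bound for random probing is modeled on the quasi-invariance of Brownian motion on a Lie group \cite{AH} and uses Kakutani's method \cite{Ka}. To our knowledge, the exact reconstruction of $m$ arbitrary fault profiles, the two thresholds and the optimality of $k_0-1$ are new.

Section 2 describes the model and the admissible schemes. Section 3 constructs the observer, the probing signals and the faults which defeat smooth probing, collects them in Theorem \ref{main}, and then treats disturbances. Section 4 returns to the vessel of \cite{CJ}.

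\section{Control allocation setup}
On a time interval of arbitrary length, normalized to $[0,1]$, consider
\begin{equation}\label{sys}
\dot x=Ax+BG\Delta(t)u,\qquad y=Cx,\qquad \Delta=\operatorname{diag}(\delta_1,\dots,\delta_m).
\end{equation}
The matrix $G\in\R^{k\times m}$ has rank $k<m$ and nonzero columns $G_1,\dots,G_m$. The functions $\delta_i$ are unknown, real, bounded and measurable. Actuator $i$ is \emph{faulty} if $\delta_i\ne1$ on a set of positive measure.

We write $G_S$ for the submatrix with columns in $S$. A \emph{circuit} is a minimal set of linearly dependent columns. The \emph{uniform sub-rank} $k_0$ \cite{CJ} is the largest integer such that any $k_0$ columns are independent. Thus the smallest circuits have $k_0+1$ elements.

Let $\tau_c$ be the commanded effect, let $\bar u$ be a nominal allocation with $G\bar u=\tau_c$, and let the columns of $N$ be a basis of $\ker G$. The inputs satisfying $Gu=\tau_c$ are exactly
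\begin{equation}\label{alloc}
u=\bar u+Nw,\qquad w(t)\in\R^{m-k},
\end{equation}
and we call $w$ the \emph{probing signal}. Unless stated otherwise, we assume the following.
\begin{itemize}
\item[(A1)] The rational matrix $C(sI-A)^{-1}B$ has rank $k$, and $x(0)$ is known.
\item[(A2)] The signal $\bar u$ is prescribed and $C^\infty$. For almost every $t$, the vector $\tau_c(t)$ is nonzero and lies in no proper subspace of $\R^k$ spanned by columns of $G$.
\end{itemize}
The rank condition in (A1) holds if $\rank CB=k$. It therefore follows from the hypotheses of \cite[Theorem 3.1]{CJ} when $k_0=k$, although not in general when $k_0<k$. A vanishing initial estimation error is also needed in \cite[Remark 3.1]{CJ}. Assumption (A2) excludes finitely many hyperplanes of commands. Propositions \ref{recon} and \ref{dist} give results without (A2) and without knowledge of $x(0)$.

Let $\Cz^0=L^\infty$, and for $\sigma>0$ let $\Cz^\sigma$ be the H\"older--Zygmund space, which is the usual H\"older space when $\sigma$ is not an integer. The norm is written $\|\cdot\|_\sigma$, and $c$ denotes constants which may change from line to line. These spaces decrease with $\sigma$ and are stable under products and composition with smooth maps. We use three further standard facts \cite{Tr}.
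\begin{itemize}
\item[(Z1)] If $\psi\in C_c^\infty(0,1)$ is orthogonal to the polynomials of degree at most $\sigma$, then $|\int f(t)\psi((t-t_0)/h)\,dt|\le c\|f\|_\sigma h^{1+\sigma}$ whenever $[t_0,t_0+h]\subset[0,1]$.
\item[(Z2)] If $\nu>\sigma>0$ with $\nu$ an integer, and $\|f_j^{(i)}\|_\infty\le2^{j(i-\sigma)}$ for $0\le i\le\nu$ and $j\ge0$, then $\|\sum_jf_j\|_\sigma\le c$.
\item[(Z3)] The Sobolev space $\mathcal H_\sigma:=H^{\sigma+3/4}(0,1)$ satisfies $\Cz^{\sigma+1}\subset\mathcal H_\sigma\subset\Cz^\sigma$, with continuous embeddings.
\end{itemize}

\begin{deff}
A \emph{scheme of class $\alpha$} consists of a random seed $\omega$, a probing law and a decision rule. The probing law gives $w(t)$ as a measurable function of $t$, $\omega$ and the output up to time $t-\ell_0$, for some latency $\ell_0>0$, and its paths belong to $\Cz^\alpha$. The decision rule is a measurable map from $(\omega,y)$ to subsets of $\{1,\dots,m\}$. The scheme is \emph{deterministic} if it does not use $\omega$.
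\end{deff}

\begin{deff}
A scheme \emph{isolates $q$ faults of class $\beta$} if, for each fixed $\Delta\in\Cz^\beta$ with at most $q$ faulty actuators, it returns the set of faulty actuators with probability one. The largest $q\le m$ achieved by a scheme of class $\alpha$ is denoted by $q_{\rm ran}(\alpha,\beta)$. The largest achieved by a deterministic one is $q_{\rm det}(\alpha,\beta)$.
\end{deff}

\section{Fault detection and isolation}
Set $D=\Delta-I$. By (\ref{alloc}), the plant obeys
\begin{equation}\label{g}
\dot x=Ax+B(\tau_c+g),\qquad g:=GDu=GD\bar u+GDNw .
\end{equation}
We first recover the signal $g$, which has $k$ components, and then ask what it reveals about the $m$ functions $\delta_i$.

\subsection{A single observer}
Take any gain $K$, put $F=A-KC$, and consider
$$
\dot{\hat x}=F\hat x+B\tau_c+Ky,\qquad \hat x(0)=x(0),\qquad r=y-C\hat x .
$$
This is the observer of \cite{CJ} with $H=0$ and $R=I$. No eigenvectors have to be assigned, and $F$ can be made Hurwitz whenever $(A,C)$ is detectable. The next fact is classical.

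\begin{lem}\label{obs}
Under (A1), the residual $r$ on $[0,t]$ determines $g$ almost everywhere on $[0,t]$.
\end{lem}
\begin{proof}
The error $e=x-\hat x$ satisfies $\dot e=Fe+Bg$ and $e(0)=0$. The transfer matrix from $g$ to $r$ is $(I+C(sI-A)^{-1}K)^{-1}C(sI-A)^{-1}B$. It has rank $k$, and hence a rational left inverse $Q(s)$. For a large integer $\nu$ the filter $s^{-\nu}Q(s)$ is proper, and it maps $r$ to the $\nu$-fold integral of $g$.
\end{proof}

\subsection{Multiscale probing}
Fix $\beta\ge0$ and a function $\psi\in C_c^\infty(0,1)$ which is orthogonal to the polynomials of degree at most $\beta$ and has $\int\psi^2=1$. For $j\ge1$, divide $[0,1]$ into cells of length $h_j=2^{-j^2}$, and put $\psi_{jl}(t)=\psi(t/h_j-l)$ for $0\le l<1/h_j$. Given $\epsilon,a>0$ and sign vectors $\xi_{jl}\in\{\pm1\}^{m-k}$, define
\begin{equation}\label{probe}
\phi_j=\sum_l\xi_{jl}\psi_{jl},\qquad w=\epsilon\sum_{j\ge1}h_j^a\phi_j .
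\end{equation}
By (Z2), $w$ and all its partial sums have $\Cz^a$ norm at most $c\epsilon$. We use two designs.
\begin{itemize}
\item[(R)] $a=\beta+1/2$, and the $\xi_{jl}$ are independent and uniformly distributed.
\item[(D)] $0<a<\beta$, and $l\mapsto\xi_{jl}$ cycles through $\{\pm1\}^{m-k}$ in an order independent of $j$.
\end{itemize}

\begin{lem}\label{demod}
Let $\Phi,\Gamma\in\Cz^\beta$ be fixed matrix functions. With probability one in design (R), and always in design (D), the following holds. For every $v\in\mathcal H_\beta$ and every dyadic interval $\I$, the signal $z=\Phi v+\Gamma w$ satisfies
\begin{equation}\label{corr}
\lim_{M\to\infty}\frac1M\sum_{j=1}^MY_j=\int_\I\Gamma\,dt,\qquad Y_j:=\frac1{\epsilon h_j^a}\int_\I z\,\phi_j^T\,dt .
\end{equation}
\end{lem}
\begin{proof}
There are countably many dyadic intervals, so we may fix $\I$. Discarding finitely many $j$, we may suppose that $\I$ is a union of cells of level $j$. Sums over $l$ below refer to these cells. Split the series (\ref{probe}) as $w=w_{<j}+\epsilon h_j^a\phi_j+w_{>j}$. Then
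$$
Y_j=\frac1{\epsilon h_j^a}\int_\I\Gamma w_{>j}\phi_j^T+\int_\I\Gamma\phi_j\phi_j^T+\Lambda_j,
$$
where
$$
\Lambda_j=\sum_lb_{jl}\xi_{jl}^T,\qquad b_{jl}=\frac1{\epsilon h_j^a}\int(\Gamma w_{<j}+\Phi v)\psi_{jl}.
$$
The first term is bounded by $c\sum_{i>j}(h_i/h_j)^a$, which tends to zero.

For the second term, recall Fej\'er's lemma: if $\Theta$ is bounded and periodic with mean $\bar\Theta$, then $\int_\I\Gamma(t)\Theta(t/h)\,dt\to\int_\I\Gamma\bar\Theta\,dt$ as $h\to0$. In design (D) we have $\phi_j\phi_j^T=\Theta(t/h_j)$ with $\bar\Theta=I$. In design (R) the expectation of $\phi_j\phi_j^T$ has this form. Moreover, the integral is then a sum of at most $1/h_j$ independent terms of size $O(h_j)$, so its variance is $O(h_j)$, which is summable. In both designs the second term tends to $\int_\I\Gamma$, almost surely in (R).

It remains to treat $\Lambda_j$. By (Z1),
\begin{equation}\label{bjl}
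|b_{jl}|\le c\,h_j^{1+\beta-a}\big(\|w_{<j}\|_\beta+\|v\|_\beta\big).
\end{equation}
In design (D), (Z2) gives $\|w_{<j}\|_\beta\le c\,h_{j-1}^{a-\beta}$. Hence $|\Lambda_j|\le c(h_j/h_{j-1})^{\beta-a}\to0$.

In design (R), regard $b_{jl}$ and $\Lambda_j$ as linear maps on $\R\times\mathcal H_\beta$, evaluated at $(1,v)$. Their ranges lie in fixed finite-dimensional spaces, so the operator and Hilbert--Schmidt norms are equivalent. Since $\|w_{<j}\|_\beta\le c$, (\ref{bjl}) and (Z3) give $\|b_{jl}\|\le c\,h_j^{1/2}$. The maps $b_{jl}$ depend only on the signs of levels below $j$. Hence the $\Lambda_j$ are martingale differences in a Hilbert space, and
$$
\mathbb E\|\Lambda_j\|^2=(m-k)\sum_l\mathbb E\|b_{jl}\|^2\le c .
$$
The martingale $\sum_j\Lambda_j/j$ is bounded in $L^2$ and thus converges almost surely. Kronecker's lemma yields $\|M^{-1}\sum_{j\le M}\Lambda_j\|\to0$, which proves (\ref{corr}) for all $v$ at once.
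\end{proof}

Applied to (\ref{g}), the lemma gives the matrix $GDN$. To see what this matrix contains, consider the equivalence relation on actuators generated by membership in a common circuit, and call its classes \emph{blocks}. The kernel of $G$ is spanned by vectors supported on circuits, so it splits along the blocks. Consequently $\R^k$ is the direct sum of the spaces $\im G_\A$ over the blocks $\A$. Write $\tau_c=\sum_\A\tau_c^\A$ accordingly. Every input (\ref{alloc}) satisfies
\begin{equation}\label{blockeff}
G_\A u_\A=\tau_c^\A .
\end{equation}

\begin{lem}\label{blocks}
A diagonal matrix $D'$ satisfies $GD'N=0$ if and only if its diagonal is constant on each block.
\end{lem}
\begin{proof}
The condition means that $D'\ker G\subset\ker G$. The kernel vectors supported in a given circuit form a line, spanned by a vector $z$ with no zero entry on that circuit. Thus $D'z\in\ker G$ if and only if $D'$ is constant on the circuit. Such vectors $z$ span $\ker G$.
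\end{proof}

\begin{prop}\label{recon}
Assume (A1), but not (A2). Fix $\Delta\in\Cz^\beta$ and use design (R) or (D). Let $\bar u$ be any known signal with paths in $\mathcal H_\beta$, possibly dependent on the signs. Then, almost surely in (R) and always in (D), $\Delta(t)$ is determined by the data at almost every $t$ such that $\tau_c^\A(t)\neq0$ for all blocks $\A$.
\end{prop}
\begin{proof}
Lemma \ref{obs} gives $g$. Lemma \ref{demod}, with $\Phi=GD$ and $v=\bar u$, gives the integral of $\Gamma=GDN$ over every dyadic interval, and hence $\Gamma$ almost everywhere. The diagonal matrix $D(t)$ solves the linear system
\begin{equation}\label{lin}
GD(t)\,[\,N\ \ u(t)\,]=[\,\Gamma(t)\ \ g(t)\,].
\end{equation}
By Lemma \ref{blocks}, the difference of two diagonal solutions equals a constant $d_\A$ on each block. By (\ref{blockeff}), $\sum_\A d_\A\tau_c^\A(t)=0$. The vectors $\tau_c^\A(t)$ are nonzero and lie in independent subspaces, so every $d_\A$ vanishes.
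\end{proof}

The reconstruction on $[0,t]$ uses only data from $[0,t]$ and involves no search over sets of actuators. The condition on $\tau_c^\A$ follows from (A2), because $\tau_c^\A=0$ places $\tau_c$ in the span of the other blocks. For $\beta=0$ it is also necessary: by (\ref{blockeff}), a common change of all the $\delta_i$ in $\A$ has no effect while $\tau_c^\A=0$, whatever $w$ is.

\begin{rem}\label{loop}
Design (R) works in closed loop. Suppose that $\bar u$ is a smooth function of $(t,y)$, or the output of a smooth dynamic controller, and that the solution exists on $[0,1]$. The closed-loop state is Lipschitz. If it belongs to $\Cz^\sigma$, then its derivative belongs to $\Cz^{\min(\sigma,\beta)}$. By iteration, $x$ and $\bar u$ belong to $\Cz^{\beta+1}\subset\mathcal H_\beta$.
\end{rem}

\subsection{Constant probing}
A constant $w$ belongs to every class $\Cz^\alpha$. We pair it with the following rule. At each $t$, let $\hat S(t)$ be the first set, in a fixed order of nondecreasing cardinality, such that $g(t)\in\im G_{\hat S(t)}$. Declare faulty the actuators which belong to $\hat S(t)$ on a set of positive measure.

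\begin{prop}\label{const}
If $w$ is a constant drawn uniformly from a ball, this rule isolates $k_0-1$ faults of class $0$. For a suitable deterministic constant in the same ball, it isolates $\lfloor k_0/2\rfloor$ faults of class $0$.
\end{prop}
\begin{proof}
Let $S(t)=\{i:\delta_i(t)\ne1\}$. Then $|\hat S(t)|\le|S(t)|$, and it suffices to prove that $\hat S(t)=S(t)$ almost everywhere.

In the random case, fix a time $t$ at which the condition in (A2) holds and $S=S(t)$ has fewer than $k_0$ elements. Let $|S'|<k_0$ and $J:=S\setminus S'\ne\emptyset$. We claim that the event $g(t)\in\im G_{S'}$ has probability zero. Otherwise, being an affine condition on $w$, it holds for all $w$. Then $GDV\subset\im G_{S'}$, where $V=\R\bar u(t)+\ker G$. Put $W=\{z\in\R^J:G_Jz\in\im G_{S'}\}$, and let a subscript $J$ denote restriction to the coordinates in $J$. We have
$$
D_JV_J\subset W\subset(\ker G)_J\subset V_J .
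$$
Since $D_J$ is invertible, these four spaces coincide. In particular, $\bar u(t)$ agrees on $J$ with a kernel vector, so $\tau_c(t)\in\im G_{J^c}$. By (A2), $G_{J^c}$ has rank $k$. Hence $(\ker G)_J=\R^J$, and so $W=\R^J$. Thus, for $i\in J$, the set $S'\cup\{i\}$ is dependent and has at most $k_0$ elements, a contradiction. The claim gives $\hat S(t)\supset S(t)$, and hence equality, almost surely. Fubini's theorem completes this case.

In the deterministic case, choose $w$ so that each $u_i$ is nonzero almost everywhere. If row $i$ of $N$ is nonzero, this excludes countably many hyperplanes of values of $w$. If the row is zero, then the columns other than $G_i$ do not span $\R^k$, and $u_i=\bar u_i\neq0$ almost everywhere by (A2). Now $D(t)u(t)$ has support $S(t)$. Since $2|S(t)|\le k_0$, it is the only solution of $Gz=g(t)$ with at most $|S(t)|$ nonzero entries.
\end{proof}

\subsection{Indistinguishable faults}
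To defeat a random scheme we need random faults whose distribution barely changes when they are multiplied by the input. Write $\tv$ for the total variation distance between the laws of two random elements, and $|\cdot|$ for the operator norm.

\begin{lem}\label{mask}
Let $d\ge1$, $\gamma>0$, $1/2<\kappa<1$ and $a=\gamma+\kappa$, where $\gamma$ and $a$ are not integers. There are constants $c,\eta_0>0$ and a random $1$-periodic function $X:\R\to\R^{d\times d}$, always satisfying $\|X\|_\gamma\le c$ and $|X-I|\le1/2$, such that
$$
\tv(LX,X)\le c\,\|L-I\|_a
$$
for every fixed $1$-periodic matrix function $L$ with $\|L-I\|_a\le\eta_0$.
\end{lem}
\begin{proof}
\emph{Construction.} Fix an integer $\nu>2a$. A Deslauriers--Dubuc function of sufficiently high order \cite{DD,Do} is a compactly supported $\varphi\in C^\nu(\R)$ with the following properties: $\varphi(0)=1$; $\varphi$ vanishes at the other integers; $\varphi(s)=\sum_l\varphi(l/2)\varphi(2s-l)$; and the operators
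$$
\Pi_jf(s)=\sum_{l\in\mathbb Z}f(l2^{-j})\varphi(2^js-l)
$$
fix the polynomials of degree at most $\nu$.

Call $0$ the node of level $0$, and call the odd multiples of $2^{-j}$ in $(0,1)$ the nodes of level $j\ge1$. For a node $t$ of level $j\geq1$, the point $t^-=t-2^{-j}$ is a node of lower level. Put $\varphi_t(s)=\sum_{l\in\mathbb Z}\varphi(2^j(s-t-l))$. This function equals $1$ at $t$ and vanishes at all other nodes of level at most $j$.

Attach to the nodes independent random matrices $Z_t$ with density $\varrho^2$, where $\varrho\geq0$ is smooth and supported in $\{|Z|\le1\}$. For a small $\theta>0$, define
$$
X=I+\theta Z_0+\theta\sum_{j\ge1}2^{-j\gamma}\sum_{t\text{ of level }j}X(t^-)Z_t\,\varphi_t .
$$
The definition is recursive, because $X(t^-)$ involves only levels below $j$. The functions $\varphi_t$ of one level have uniformly bounded overlap. Hence, for small $\theta$, induction shows that all partial sums stay within $1/2$ of $I$, and (Z2) then gives $\|X\|_\gamma\le c$. By the refinement identity, $\Pi_{j-1}X$ is the partial sum over the levels below $j$. Therefore
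\begin{equation}\label{rec}
X(0)=I+\theta Z_0,\qquad X(t)=\Pi_{j-1}X(t)+\theta2^{-j\gamma}X(t^-)Z_t .
\end{equation}

\emph{Effect of multiplication.} Let $\eta=\|L-I\|_a$ and $X'=LX$. For small $\eta_0$ the values of $X'$ have uniformly bounded inverses. Define $Z'_t$ by requiring (\ref{rec}) for the pair $(X',Z')$. The node values of $X'$ and $X$ are then the same function of $Z'$ and $Z$, respectively, so $\tv(X',X)\le\tv(Z',Z)$. Substitution gives
$$
Z'_t=Q_tZ_t+R_t,
$$
where $Q_0=L(0)$, $R_0=(L(0)-I)/\theta$ and, at level $j\ge1$,
\begin{align*}
Q_t&=I+X'(t^-)^{-1}\big(L(t)-L(t^-)\big)X(t^-),\\
R_t&=-\theta^{-1}2^{j\gamma}X'(t^-)^{-1}\,\Pi_{j-1}\big[(L-L(t))X\big](t).
\end{align*}
Both matrices depend only on the variables $Z$ of levels below $j$. We claim that
\begin{equation}\label{QR}
|Q_t-I|+|R_t|\le c\,\eta\,2^{-j\kappa}.
\end{equation}
This is clear at level $0$, and for $Q_t$ it follows from $\kappa<\min(a,1)$. For $R_t$, let $p_1$ and $p_2$ be the Taylor polynomials at $t$ of $L-L(t)$ and $X$, of degrees $\lfloor a\rfloor$ and $\lfloor\gamma\rfloor$. Then
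$$
(L-L(t))X-p_1p_2=(L-L(t)-p_1)X+p_1(X-p_2).
$$
Since $p_1(t)=0$, the right side is at most $c\eta(2^{-ja}+2^{-j(1+\gamma)})\le c\eta2^{-ja}$ at distance $O(2^{-j})$ from $t$. The polynomial $p_1p_2$ is fixed by $\Pi_{j-1}$ and vanishes at $t$. This proves (\ref{QR}).

\emph{Comparison of the laws.} The Hellinger affinity of two densities is the integral of the product of their square roots. For fixed $Q,R$, the density of $QZ_t+R$ has square root $|\det Q|^{-d/2}\varrho(Q^{-1}(\,\cdot-R))$. This is a smooth $L^2$-valued function of $(Q,R)$ near $(I,0)$. The affinity of that density with $\varrho^2$ is therefore at least $1-c(|Q-I|+|R|)^2$.

The map $Z\mapsto Z'$ is triangular with invertible $Q_t$, so the variables $Z'$ below level $j$ determine the variables $Z$ below level $j$. Given these, the $Z'_t$ of level $j$ are independent and have densities of the above form. Integrate the levels one at a time, starting from the finest. By (\ref{QR}), the affinity between the laws of $Z'$ and $Z$, truncated at any level, is at least
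$$
\prod_{j\ge0}\big(1-c\eta^22^{-2j\kappa}\big)^{2^j}\ge1-c\eta^2\sum_{j\ge0}2^{j(1-2\kappa)}\ge1-c\eta^2 .
$$
The last step uses $\kappa>1/2$. Two laws with affinity $\rho$ are at distance at most $\sqrt{2(1-\rho)}$. Events involving finitely many levels form a generating algebra, so $\tv(Z',Z)\le c\eta$.
\end{proof}

Put $d=k_0$, and number the actuators so that $\mathcal J=\{1,\dots,d+1\}$ is a circuit. Given a scheme, let $u^*=u^*(\omega)$ be its input in the fault-free run. Two observations will be used repeatedly. First, by (\ref{g}), the decision is a function of $(\omega,g)$. Second, if $D$ is supported in an interval shorter than the latency $\ell_0$, then $u=u^*$ on that interval, and so $g=GDu^*$ at all times.

\begin{prop}\label{upran}
If $\alpha>\beta+1/2$, no scheme of class $\alpha$ isolates $k_0$ faults of class $\beta$. Moreover, for $t_0\in[0,1)$ let $\pi(t_0)$ be the probability that $u_i^*(t_0)\ne0$ for all $i\in\mathcal J$. Then the supremum of the error probability over such faults is at least $\pi(t_0)/2$.
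\end{prop}
\begin{proof}
We begin with the second assertion. Choose $\gamma>\beta$ and $a\le\alpha$ as in Lemma \ref{mask}, and let $0<\eta<1/2$. By continuity of $u^*$, there are $c_1,\ell_1>0$ and an event $\Omega_1$ of probability at least $\pi(t_0)-\eta$ on which
$$
\|u^*\|_a\le c_1,\qquad |u_i^*|\ge1/c_1\ \text{ on }[t_0,t_0+\ell_1]\subset[0,1]\quad(i\in\mathcal J).
$$
Let $S=\{1,\dots,d\}$ and $S'=\{1,\dots,d-1,d+1\}$. Since $\mathcal J$ is a circuit, $G_S=G_{S'}V$ for an invertible upper triangular matrix $V$. Write $U_S=\operatorname{diag}(u_i^*)_{i\in S}$, define $U_{S'}$ likewise, and on $\Omega_1$ put
$$
L=U_{S'}^{-1}VU_S,\qquad\text{so that}\qquad G_SU_S=G_{S'}U_{S'}L\quad\text{on }[t_0,t_0+\ell_1].
$$
The $\Cz^a$ norm of $L$ is bounded uniformly on $\Omega_1$. Also, $L(t_0)$ stays in a compact subset $\mathcal K$ of the group of invertible upper triangular matrices.

This group is solvable and hence amenable. By the F\o lner--Reiter property \cite{Pa}, it carries a compactly supported random element $P$ such that $\tv(QP,P)\le\eta$ for all $Q\in\mathcal K$. Take $P$, $X$ and $\omega$ independent. Choose a nonzero $\chi\in C_c^\infty(0,1)$ and a length $\ell<\min(\ell_0,\ell_1)$, and set
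$$
f(t)=\chi(s)\,PX(s)\mathbf e_d,\qquad s=(t-t_0)/\ell,
$$
where $\mathbf e_d$ is the last canonical basis vector of $\R^d$. Then $f\in\Cz^\beta$. We compare two random faults. In the first, the diagonal of $D$ equals $f$ on $S$ and zero elsewhere. In the second, it equals $f$ on $S'$ and zero elsewhere. The last component of $f$ is $\chi P_{dd}X_{dd}$, which never vanishes identically. So actuator $d$ is always faulty in the first case and never in the second.

Fix $\omega\in\Omega_1$. The two signals $g$ are $G_{S'}U_{S'}Lf$ and $G_{S'}U_{S'}f$. Let $\chi_1\in C_c^\infty(0,1)$ equal $1$ on the support of $\chi$, and let $L_P$ be the periodic extension of
$$
I+\chi_1(s)\,P^{-1}\big(L(t_0)^{-1}L(t_0+\ell s)-I\big)P,\qquad 0\le s\le1 .
$$
Then
$$
L(t)f(t)=\chi(s)\,\big(L(t_0)P\big)\,(L_PX)(s)\,\mathbf e_d .
$$
Furthermore $\|L_P-I\|_a\le c\,\ell^{\min(a,1)}$, uniformly over $\Omega_1$ and the support of $P$. Choose $\ell$ so small that Lemma \ref{mask} gives $\tv(L_PX,X)\le\eta$ for all these $\omega$ and all values of $P$. Replacing first $L_PX$ by $X$, conditionally on $P$, and then $L(t_0)P$ by $P$, we obtain $\tv(Lf,f)\le2\eta$.

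Hence, given $\omega\in\Omega_1$, the probabilities of misjudging actuator $d$ in the two cases sum to at least $1-2\eta$. The unconditional error probabilities sum to at least $\pi(t_0)-3\eta$. Some realization of one of the two random faults therefore has error probability at least $(\pi(t_0)-3\eta)/2$. As $\eta$ is arbitrary, the second assertion follows.

The first assertion follows too, unless $\pi(t_0)=0$ for all rational $t_0$. In that case $\prod_{i\in\mathcal J}u_i^*\equiv0$ almost surely. Finitely many closed zero sets then cover $[0,1]$, so one of them contains an interval. By countability, there are a fixed $i$ and a fixed interval shorter than $\ell_0$ on which $u_i^*\equiv0$ with positive probability. On this event, a smooth fault of actuator $i$ supported in the interval gives the same data as no fault. The scheme then fails to isolate even one fault.
\end{proof}

\begin{prop}\label{updet}
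If $\alpha\ge\beta$, no deterministic scheme of class $\alpha$ isolates $\lfloor k_0/2\rfloor+1$ faults of class $\beta$.
\end{prop}
\begin{proof}
Suppose first that $\alpha>0$. If $\prod_{i\in\mathcal J}u^*_i\equiv0$, the last paragraph of the previous proof applies. Otherwise take a nonzero smooth $\chi$ supported in an interval shorter than $\ell_0$ on which these $u_i^*$ are bounded away from zero. Let $z\in\ker G$ have support $\mathcal J$, and partition $\mathcal J$ into sets $S,S'$ of size at most $\lfloor k_0/2\rfloor+1$. Consider the two faults
$$
\delta_i=1+\chi z_i/u_i^*\quad(i\in S)\qquad\text{and}\qquad\delta_i=1-\chi z_i/u_i^*\quad(i\in S'),
$$
with all other actuators healthy in each case. Both belong to $\Cz^\alpha\subset\Cz^\beta$. They give the same $g$, because $Gz=0$, but their faulty sets differ.

If $\alpha=\beta=0$, there is a set of positive measure and diameter less than $\ell_0$ on which either one $u_i^*$, $i\in\mathcal J$, vanishes, or all of them are bounded away from zero. The same two arguments apply with the indicator of this set in place of the smooth function.
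\end{proof}

\subsection{The number of isolable faults}
The constructions and the obstructions match, and together they give the main result.

\begin{theo}\label{main}
Let system (\ref{sys}) satisfy (A1) and (A2). For all $\alpha,\beta\ge0$,
$$
q_{\rm ran}(\alpha,\beta)=\begin{cases}m,&\alpha\le\beta+\frac12,\\ k_0-1,&\alpha>\beta+\frac12,\end{cases}
\qquad
q_{\rm det}(\alpha,\beta)=\begin{cases}m,&\alpha<\beta,\\ \lfloor k_0/2\rfloor,&\alpha\ge\beta.\end{cases}
$$
Each value is attained with one observer and an open-loop probing signal of arbitrarily small $\Cz^\alpha$ norm. When the value is $m$, the scheme also reconstructs $\Delta(t)$ for almost every $t$, with probability one in the random case.
\end{theo}
\begin{proof}
If $\alpha\le\beta+1/2$, use design (R). If $\alpha<\beta$, use design (D) with $\alpha<a<\beta$. In both cases $\|w\|_\alpha\le c\epsilon$, and Proposition \ref{recon} applies at almost every $t$ by (A2). The remaining lower bounds are given by Proposition \ref{const}, and the upper bounds by Propositions \ref{upran} and \ref{updet}.
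\end{proof}

\begin{rem}
For $\beta=0$, a random signal with H\"older exponent $1/2$ recovers all $m$ bounded fault profiles, including abrupt and intermittent ones, and no larger exponent suffices. For Lipschitz faults, design (R) with $\beta=1$ gives $w\in\Cz^{3/2}$. Both $w$ and $\dot w$ are then arbitrarily small, so any position and rate limits which $\bar u$ meets with a positive margin are respected.
\end{rem}

\begin{rem}
For $k_0\ge3$, the count $k_0-1$ in \cite{CJ} has to be read as a statement about generic faults. For instance, let $G_1,G_2,G_3$ be a basis of $\R^3$, let $G_4=G_1+G_2-G_3$, and let $u=(1,1,1,1)^T$. Then $k_0=3$, yet halving the effectiveness of actuators $1,2$ gives the same output as halving that of actuators $3,4$. Under (A1) and (A2), Proposition \ref{const} turns the generic count into an almost sure guarantee for each fault.
\end{rem}

\subsection{Disturbances and common modes}
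Suppose now that an unknown disturbance acts on the state equation:
\begin{equation}\label{sysd}
\dot x=Ax+BG\Delta u+b(t),\qquad y=Cx .
\end{equation}
Since $b$ may take values in $\im B$, an unknown input observer which decouples it also decouples the faults. Probing still separates the two, up to one common mode in each block.

\begin{prop}\label{dist}
In place of (A1) and (A2), assume that $\rank CB=k$ and that $\bar u$ has paths in $\mathcal H_\beta$. Fix $\Delta,b\in\Cz^\beta$ and use design (R). With probability one, $y$ and the signs determine almost everywhere all differences $\delta_i-\delta_{i'}$ within each block, without knowledge of $A$, $x(0)$ or $b$. They therefore determine $\Delta$ if either of the following is known to hold at almost every instant:
\begin{enumerate}
\item in each block, more than half of the $\delta_i$ equal $1$;
\item all $\delta_i\le1$, and in each block at least one $\delta_i$ equals $1$.
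\end{enumerate}
\end{prop}
\begin{proof}
As in Remark \ref{loop}, $x\in\Cz^{\beta+1}\subset\mathcal H_\beta$. Apply Lemma \ref{demod} to $z=\dot y$, with
$$
\Phi=[\,CA\ \ Cb\ \ CBG\Delta\,],\qquad v=(x,1,\bar u),\qquad\Gamma=CBG\Delta N .
$$
Since $CB$ is injective, this gives $G\Delta N$. By Lemma \ref{blocks}, $\Delta(t)$ is then known up to an additive constant on each block. That constant is fixed by setting the most frequent value equal to $1$ in the first case, and the largest value equal to $1$ in the second.
\end{proof}

Without a sign restriction, the majority condition is sharp for a prescribed smooth command. Split a block $\A$ into two parts whose sizes differ by at most one. By (\ref{blockeff}), the fault $\delta_i=1/2$ on one part and the fault $\delta_i=3/2$ on the other have effects which differ by $B\tau_c^\A/2$, and this is an admissible disturbance.

\begin{rem}
Exact reconstruction uses infinitely many scales and exact measurements. One scale gives an approximate version which tolerates noise. In (\ref{sysd}), let $\Delta,b$ be fixed and bounded, let $w=\epsilon\phi_j$ with random signs and $\epsilon\le1$, and suppose that the $\mathcal H_0$ norm of $(x,\bar u)$ has a nonrandom bound. Let the measured output $\tilde y$ satisfy $|\tilde y-y|\le\eta$, and let $\I$ be a union of cells. Integration by parts shows that $-\epsilon^{-1}\int_\I\tilde y\,\dot\phi_j^T$ is within $c\eta/(\epsilon h_j)$ of $\epsilon^{-1}\int_\I\dot y\,\phi_j^T$. By the two second-moment bounds in the proof of Lemma \ref{demod}, it therefore estimates $CBG\big(\int_\I\Delta\sum_l\psi_{jl}^2\big)N$ with root mean square error at most $c\,(h_j^{1/2}+\eta/h_j)/\epsilon$.
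\end{rem}

\section{Case study: a vessel with five thrusters}
The linearized ship of \cite[Section 4]{CJ} has $C=I$, $\rank B=3$ and
$$
G=\begin{bmatrix}
1&0&1&0&1&0&0&0\\
0&1&0&1&0&1&1&1\\
-5.91&-19.1&5.91&-19.1&0&18.5&30&35
\end{bmatrix}.
$$
The pairs of inputs $(1,2)$, $(3,4)$ and $(5,6)$ belong to three azimuth thrusters. Inputs $7$ and $8$ belong to two tunnel thrusters. We derive the consequences of Section 3 for this model, with exact measurements.

\subsubsection*{Single faults}
Since $G_2=G_4$, we have $k_0=1$. The general theorem of \cite{CJ} thus guarantees no isolable fault, and the simulations there use observers tailored to selected thrusters. Theorem \ref{main} shows that this is not a defect of the observers. If the eight inputs may fail separately with arbitrary bounded profiles, then no deterministic scheme isolates even one fault, and neither does any random scheme of class $\alpha>1/2$.

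\subsubsection*{Multiple faults}
The sets $\{2,4\}$, $\{1,3,5\}$, $\{2,6,7\}$, $\{6,7,8\}$ and $\{1,3,6,7\}$ are circuits, so the eight inputs form one block. Use design (R) with $\beta=0$. In the absence of disturbances, Proposition \ref{recon} and Remark \ref{loop} give all eight coefficients, almost surely and in closed loop, at almost every instant with $\tau_c\ne0$. System (\ref{lin}) then consists of $18$ linear equations in $8$ unknowns.

Now let wind, waves and currents exert an arbitrary bounded load, independent of the probing signs. Proposition \ref{dist} recovers any faults on three inputs, and any losses of effectiveness on seven. The latter case includes simultaneous losses on any four of the five thrusters.

\subsubsection*{Control reconfiguration}
Inspection of $G$ shows that the columns of any azimuth thruster, together with those of any other thruster, have rank $3$. Hence, for unconstrained inputs, losses on any three thrusters can be both isolated and accommodated by the reduced pseudo-inverse allocation of \cite{CJ}, provided that one azimuth thruster remains healthy.

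\end{document}
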